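\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\PC}{\mathcal P_{\mathcal C}}

\begin{document}
\begin{center}
{\Large\bf A One Step Convergence Proof for\\[2pt] Reflected Anchored Langevin Monte Carlo}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Reflected anchored Langevin Monte Carlo (RALMC) is a projected Euler scheme with state dependent noise that samples a non-differentiable density on a convex body. Tu, Wang, Wang, Zhang and Zhu proved an explicit 2-Wasserstein guarantee for it when the drift is dissipative. This paper gives a short proof of their theorem, constants included. We add to the squared error a small multiple of the squared distance from the iterate to an interior point, and show that the sum satisfies a closed one step recursion. The argument needs no auxiliary process, no moment bound for a boundary local time, and no maximal inequality. The resulting discretization bound is also stronger: it is uniform in time and holds for every initial law.
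\end{abstract}

\section{Introduction}

In \textit{constrained sampling}, one seeks to draw from a distribution
\begin{equation}\label{eq:target}
\pi(dx)\propto e^{-U(x)}\mathbf 1_{\cC}(x)\,dx,
\end{equation}
where $\cC\subset\mathbb R^d$ is a convex body. If $\nabla U$ is available, one can use \textit{projected Langevin Monte Carlo} (PLMC) \cite{BEL18}. For a non-differentiable $U$, Tu, Wang, Wang, Zhang and Zhu \cite{TWW26} combined reflection with the anchoring construction of \cite{GNZZ25}. Given a smooth reference potential $U_0$, let
\[
a:=e^{U-U_0},\qquad b:=-a\nabla U_0,\qquad \sigma:=\sqrt a .
\]
Their \textit{reflected anchored Langevin dynamics} (RALD) is
\begin{equation}\label{eq:RALD}
dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dW_t-dK_t,
\end{equation}
where $W$ is a Brownian motion in $\mathbb R^d$ and the regulator $K$ keeps $X$ in $\cC$. Their algorithm, \textit{reflected anchored Langevin Monte Carlo} (RALMC), is
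\begin{equation}\label{eq:RALMC}
x_{k+1}=\PC\left(x_k+\eta b(x_k)+\sqrt{2\eta}\,\sigma(x_k)\xi_{k+1}\right),
\end{equation}
with Euclidean projection $\PC$, stepsize $\eta$, and independent standard Gaussian vectors $\xi_k$. Their main convergence theorem \cite[Theorem~14]{TWW26} assumes that $b$ is dissipative. It bounds $\cW_2(\Law(x_k),\pi)$ by an exponentially small mixing term plus $\bar C_0\eta^{1/4}(k\eta\log k)^{1/2}$, with an explicit constant $\bar C_0$.

On a fixed time interval, the strong rate $(\eta\log(1/\eta))^{1/4}$ for projected Euler schemes goes back to \cite{Pet95,Slo01}. The proof in \cite{TWW26} follows this line. It inserts a second reflected process between \eqref{eq:RALD} and \eqref{eq:RALMC}, and combines Tanaka's comparison of Skorokhod problems \cite{Tan79} with second moment bounds for two regulators and the modulus of continuity of $W$.

The closest earlier argument, and the simplest that we know, is due to Lehec \cite[Section~3]{Leh23}. It treats PLMC with a convex Lipschitz potential, so its noise is additive. Lehec compares the chain directly with the diffusion, step by step, and we do the same. His boundary errors are then summed over the whole trajectory and estimated through the second moment of the local time and the largest of $k$ Gaussian increments. More recently, \cite{NWWZ26} obtained time uniform bounds for additive noise and $C^5$ potentials on possibly nonconvex $C^5$ domains, by combining a finite horizon comparison with contraction of the continuous semigroup.

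In this paper, the boundary error is absorbed in the step in which it occurs. We follow the quantity
\begin{equation}\label{eq:idea}
\|x_k-X_{k\eta}\|^2+\theta\|x_k-z\|^2,
\end{equation}
where $z$ is the center of a ball of radius $r$ in $\cC$, and $\theta$ is of order $\sqrt\eta$ up to a logarithm. Two observations make this work. First, reflection pushes $X$ toward every point of $\cC$ at once, so it pushes $X$ toward the future iterate $x_{k+1}$. The regulator can therefore be discarded. The price is a term $2\langle p,N\rangle$, where $p$ is the displacement removed by the projection and $N$ is the noise received by $X$ during the step. Second, the same projection lowers the last term of \eqref{eq:idea} by at least $2\theta r\|p\|$. This covers the price unless $\|N\|>\theta r$, which is a Gaussian tail event.

Our contributions are the following.
\begin{itemize}
\item We show that the expectation of \eqref{eq:idea} contracts at each step, up to a small error (Proposition~\ref{prop:step}). Induction then bounds the discretization error uniformly in time, on any convex body and from any initial law (Theorem~\ref{thm:disc}).
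\item We derive the mixing term from one Neumann problem (Lemma~\ref{lem:resolvent} and Proposition~\ref{prop:mix}). This replaces the time change and the theory of regular Dirichlet forms used in \cite{TWW26}.
\item We recover \cite[Theorem~14]{TWW26} in full, from a sharper bound that holds under weaker hypotheses (Theorem~\ref{thm:final}).
\end{itemize}

No result of \cite{TWW26} is used. Beyond standard stochastic calculus and functional analysis, we quote two classical facts, both stated below: well posedness of \eqref{eq:RALD} and solvability of the Neumann problem for the Laplacian. The separate result \cite[Theorem~19]{TWW26} for constant $U_0$, where the drift is not dissipative, is not treated here.

Several of our devices are borrowed. The interior ball inequality in the proof of Lemma~\ref{lem:proj} is the one behind the usual regulator estimates \cite{Tan79,BEL18,Leh23}. Modifying a squared distance so that boundary terms acquire a sign is an idea of \cite{LS84}. Removing a regulator by testing against points of $\cC$ comes from the theory of variational inequalities \cite{Bre73,BR97}. The Gaussian averaging in Lemma~\ref{lem:tail} is used, for example, in \cite{HKZ12}, and the passage from resolvents to the semigroup is the classical exponential formula \cite[Chapter~1]{EK86}. Our part is the recursion for \eqref{eq:idea}, obtained by testing against $x_{k+1}$.

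\subsection*{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $s_+:=\max\{s,0\}$.
\item $\mu(f):=\int f\,d\mu$, and $\|f\|_\pi$ is the norm of $f$ in $L^2(\pi)$. Sobolev spaces are taken on the interior of $\cC$.
\item $\cW_2^2(\mu,\mu')$ is the infimum of $\E\|Y-Y'\|^2$ over couplings of $\mu$ and $\mu'$. We also write $\mathrm{TV}(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$ and $\chi^2(\mu\Vert\pi):=\|d\mu/d\pi-1\|_\pi^2$.
\end{itemize}

\section{Main Results}

The first two assumptions are in force throughout.

\begin{assumption}[Domain]\label{as:set}
The set $\cC$ is compact and convex, $0\in\cC$, and $B(z,r)\subset\cC\subset B(0,R)$ for some $z\in\mathbb R^d$ and $0<r\leq R$.
\end{assumption}

\begin{assumption}[Lipschitz coefficients]\label{as:lip}
There are $M>0$ and $\alpha\geq0$ such that, for all $x,y\in\cC$,
\[
\|b(x)-b(y)\|\leq M\|x-y\|,\qquad d\,|\sigma(x)-\sigma(y)|^2\leq\alpha\|x-y\|^2 .
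\]
\end{assumption}

It follows that, on $\cC$,
\begin{equation}\label{eq:bounds}
\|b\|\leq B_b:=\|b(0)\|+MR,\qquad \sqrt d\,\sigma\leq S_\sigma:=\sqrt d\,\sigma(0)+\sqrt\alpha R .
\end{equation}

Let $W$ be an $(\mathcal F_t)$ Brownian motion and let $X_0\in\cC$ be $\mathcal F_0$ measurable. Since $\cC$ is convex and the coefficients are Lipschitz, \cite[Theorem~4.1]{Tan79} provides a pathwise unique strong solution $(X,K)$ of \eqref{eq:RALD}. This means that $X$ is a continuous adapted process in $\cC$, that $K$ is continuous with locally finite variation and $K_0=0$, and that $K$ moves only when $X_t\in\partial\cC$, along an outward normal at $X_t$. By convexity, almost surely,
\begin{equation}\label{eq:sign}
\int_0^t\langle X_s-c,dK_s\rangle\geq0\qquad\text{for all $t\geq0$ and all $c\in\cC$ simultaneously.}
\end{equation}
We write $P_t$ for the Markov semigroup of $X$, and $\mu_t:=\Law(X_t)$.

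\subsection{Continuous time analysis}

Smoothness of the boundary is needed only for the mixing term.

\begin{assumption}[Regularity and Poincar\'e inequality]\label{as:reg}
The boundary $\partial\cC$ is of class $C^{1,1}$, $U_0\in C^2(\cC)$, and $\operatorname{Var}_\pi(f)\leq C_P\int\|\nabla f\|^2d\pi$ for all $f\in H^1(\cC)$.
\end{assumption}

Set $\alpha_0:=\min_{\cC}a>0$ and $\kappa:=\alpha_0/C_P$. It is convenient to observe RALD first at an exponential time, through the operator
\[
G_\lambda f:=\int_0^\infty\lambda e^{-\lambda t}P_tf\,dt,\qquad\lambda>0 .
\]

\begin{lemma}[Resolvent estimate]\label{lem:resolvent}
Suppose Assumptions~\ref{as:set}, \ref{as:lip} and~\ref{as:reg} hold. If $f\in C(\cC)$ and $\pi(f)=0$, then
\[
G_\lambda f\in C(\cC),\qquad \pi(G_\lambda f)=0,\qquad \|G_\lambda f\|_\pi\leq(1+\kappa/\lambda)^{-1}\|f\|_\pi .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:resolvent}.
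\end{proof}

A sum of many short exponential times is nearly deterministic, so iterating the lemma gives the mixing estimate.

\begin{proposition}\label{prop:mix}
Suppose Assumptions~\ref{as:set}, \ref{as:lip} and~\ref{as:reg} hold, $\mu_0\ll\pi$ and $\chi^2(\mu_0\Vert\pi)<\infty$. Then, for all $t>0$,
\[
\cW_2(\mu_t,\pi)\leq\sqrt2R\left(\chi^2(\mu_0\Vert\pi)\right)^{1/4}e^{-\alpha_0t/(2C_P)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

\subsection{Discrete time analysis}

We use a slightly weaker form of the condition $2m>1+4\alpha$ of \cite{TWW26}.

\begin{assumption}[Dissipativity]\label{as:diss}
There is $m$ with $2m\geq1+2\alpha$ such that
\[
\langle b(x)-b(y),x-y\rangle\leq-m\|x-y\|^2,\qquad x,y\in\cC .
\]
\end{assumption}

Fix $0<\eta\leq1$ and define
\begin{equation}\label{eq:parameters}
v:=\sqrt{B_b^2+2S_\sigma^2},\qquad \ell_\eta:=1+\frac{\log(1/\eta)}d,\qquad \delta:=v\sqrt{2\eta\ell_\eta},\qquad\theta:=\frac\delta r .
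\end{equation}
Our Lyapunov function and the martingale part of RALD are
\[
V(x,y):=\|x-y\|^2+\theta\|x-z\|^2,\qquad N_t:=\sqrt2\int_0^t\sigma(X_s)\,dW_s .
\]

The first lemma removes the regulator. Its test point may depend on the whole Brownian path.

\begin{lemma}[Anticipating test point]\label{lem:test}
For every $t\geq0$ and every $\cC$ valued random vector $c$,
\[
\E\|X_t-c\|^2\leq\E\left[\|X_0-c\|^2+2\int_0^t\langle X_s-c,b(X_s)\rangle\,ds-2\langle c,N_t\rangle+\|N_t\|^2\right].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

When $c$ is the next iterate, the term $-2\langle c,N_\eta\rangle$ correlates the noise with the projection. The next two lemmas show that $V$ absorbs this correlation.

\begin{lemma}[Projection]\label{lem:proj}
Let $w,n\in\mathbb R^d$, $y\in\cC$ and $p:=w-\PC(w)$. Then
\[
V(\PC(w),y)+2\langle p,n\rangle\leq V(w,y)+(\|n\|-\delta)_+^2 .
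\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

\begin{lemma}[Noise in one step]\label{lem:tail}
We have $\E(\|N_\eta\|-\delta)_+^2\leq4v^2\eta^{3/2}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

After these three lemmas the boundary plays no further role, and an ordinary Euler estimate gives the recursion.

\begin{proposition}[One step inequality]\label{prop:step}
Suppose Assumptions~\ref{as:set}, \ref{as:lip} and~\ref{as:diss} hold. Let $x,y\in\cC$ be $\mathcal F_0$ measurable, let $X$ solve \eqref{eq:RALD} with $X_0=y$, and set $x':=\PC(x+\eta b(x)+\sqrt2\sigma(x)W_\eta)$. Then
\[
\E V(x',X_\eta)\leq(1-\eta)\,\E V(x,y)+34v^2\theta\eta .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

We now couple RALMC with RALD by taking $x_0=X_0$ and $\xi_{k+1}=(W_{(k+1)\eta}-W_{k\eta})/\sqrt\eta$.

\begin{theorem}[Time uniform discretization error]\label{thm:disc}
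Suppose Assumptions~\ref{as:set}, \ref{as:lip} and~\ref{as:diss} hold. For every initial law on $\cC$ and every $0<\eta\leq1$,
\[
\sup_{k\geq0}\E\|x_k-X_{k\eta}\|^2\leq\frac{49v^3}r\sqrt{\eta\ell_\eta}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

To state the theorem of \cite{TWW26} exactly, we recall its constants. For $r_0>0$ and $2m>1+4\alpha$, they are
\begin{equation}\label{eq:old}
\begin{gathered}
A:=3r_0^{-2}(4R^2B_b^2+S_\sigma^4),\qquad B:=24r_0^{-2}R^2S_\sigma^2,\\
\bar A:=3r_0^{-2}(4R^2B_b^2+2B_b^4+8S_\sigma^4),\qquad \bar B:=3r_0^{-2}(8R^2S_\sigma^2+16S_\sigma^4),\\
H_K:=\sqrt A+\sqrt{B/e}+\sqrt{\bar A}+\sqrt{\bar B/e},\\
C_0:=2B_b^2+4CdS_\sigma^2+4H_K\left(\sqrt2B_b+2\sqrt{Cd}\,S_\sigma\right),\\
\bar C_0:=\left(1+\sqrt{\frac{M^2+4\alpha}{2m-1-4\alpha}}\right)\sqrt{C_0}.
\end{gathered}
\end{equation}
There, $C$ is a universal constant such that
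\[
\E\sup_{s,t\in[0,T],\,|s-t|\leq\eta}\|W_t-W_s\|^2\leq Cd\eta\log(T/\eta),\qquad T\geq e,\quad0<\eta\leq1 .
\]
The choice $T=e$, $\eta=1$ forces $C\geq1$. We use nothing else about $C$, so below it may be any number at least $1$.

\begin{theorem}\label{thm:final}
Suppose Assumptions~\ref{as:set}, \ref{as:lip}, \ref{as:reg} and~\ref{as:diss} hold. Let $x_0\sim\mu_0\ll\pi$ with $\chi^2(\mu_0\Vert\pi)<\infty$, and let $0<\eta\leq1$.
\begin{enumerate}[(i)]
\item For every $k\geq1$,
\begin{equation}\label{eq:new}
\cW_2(\Law(x_k),\pi)\leq\sqrt2R\left(\chi^2(\mu_0\Vert\pi)\right)^{1/4}e^{-\alpha_0k\eta/(2C_P)}+\frac{7v^{3/2}}{\sqrt r}(\eta\ell_\eta)^{1/4}.
\end{equation}
\item \textup{(Theorem~14 of \cite{TWW26}.)} Suppose also that $2m>1+4\alpha$ and that $\mu_0$ is supported in $\{x\in\cC:\operatorname{dist}(x,\partial\cC)\geq r_0\}$ for some $r_0>0$. Whenever $k\eta\geq e$,
\begin{equation}\label{eq:source}
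\cW_2(\Law(x_k),\pi)\leq2^{3/4}R\left(\chi^2(\mu_0\Vert\pi)\right)^{1/4}e^{-\alpha_0k\eta/(2C_P)}+\bar C_0\eta^{1/4}(k\eta)^{1/2}(\log k)^{1/2}.
\end{equation}
If $\sigma\equiv1$, the algorithm is PLMC. If, in addition, $B_b,M,m,R,r_0$ do not depend on $d$, then $\bar C_0=\mathcal O(d)$, and the last term is $\widetilde{\mathcal O}(d\eta^{1/4}(k\eta)^{1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:final}.
\end{proof}

The last term of \eqref{eq:new} does not involve $k$, so the stepsize can be chosen without reference to the running time.

\begin{corollary}\label{cor:complexity}
In the setting of Theorem~\ref{thm:final}~(i), $\cW_2(\Law(x_k),\pi)\leq\ep$ as soon as
\[
\eta\ell_\eta\leq\frac{r^2\ep^4}{14^4v^6},\qquad k\eta\geq\frac{2C_P}{\alpha_0}\log\left(1+\frac{2\sqrt2R\,(\chi^2(\mu_0\Vert\pi))^{1/4}}\ep\right).
\]
\end{corollary}
\begin{proof}
Each term on the right of \eqref{eq:new} is then at most $\ep/2$.
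\end{proof}

If $\sigma\equiv1$ and the other parameters do not depend on $d$, then $v^2=\mathcal O(d)$ and $\widetilde{\mathcal O}(d^3\ep^{-4})$ iterations suffice. The count in \cite[Corollary~15]{TWW26} is $\widetilde{\mathcal O}(d^4\ep^{-4})$. In this additive noise case, the order $d^3\ep^{-4}$ already follows from \cite{Leh23}.

\subsection{Comparison with earlier proofs}

Both \cite{TWW26} and \cite{Leh23} bound the accumulated boundary error by a product of two functionals of the whole path: the largest increment of the noise and the total variation of a regulator. The two factors are dependent, so each needs its own second moment estimate. These are Lemmas~10 and~11 in \cite{TWW26}, and Lemmas~7 and~6 in \cite{Leh23}. The product grows with the running time. To allow a variable $\sigma$, \cite{TWW26} also builds a bridge process and makes two comparisons with it, in Lemma~12 and Theorem~13 there.

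Here neither functional is formed. The regulator enters the discretization analysis only through the sign \eqref{eq:sign}, the interior ball only through a single projection, and the Gaussian tail only through a single increment. A variable $\sigma$ costs one use of It\^o's isometry. Since nothing is left to sum afterwards, uniformity in time needs no separate argument.

\section{Conclusion}

The convergence guarantee for RALMC with dissipative drift follows from a one step inequality for $\|x-y\|^2+\theta\|x-z\|^2$, together with a resolvent estimate for the diffusion. The discrete argument does not use the special form of $b$ and $\sigma$. It applies to any projected Euler scheme on a convex body whose drift and positive scalar diffusion coefficient satisfy Assumptions~\ref{as:lip} and~\ref{as:diss}.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}
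\begin{proof}
Let $\nu$ be the outward unit normal and $\mathcal D:=\{w\in W^{2,q}(\cC):\partial_\nu w=0\}$. On a bounded $C^{1,1}$ domain, $1-\Delta:\mathcal D\to L^q$ is an isomorphism for every $1<q<\infty$ \cite[Theorem~2.4.2.7]{Gri85}. We take $q=d+1$, so that $\mathcal D\subset C^1(\cC)$ by Sobolev embedding.

Put $\cL w:=a(\Delta w-\langle\nabla U_0,\nabla w\rangle)$. Since $e^{-U}\cL w=\operatorname{div}(e^{-U_0}\nabla w)$, Green's formula gives
\begin{equation}\label{eq:green}
\pi(\cL w)=0,\qquad-\pi(w\cL w)=\pi(a\|\nabla w\|^2)\geq\kappa\operatorname{Var}_\pi(w),\qquad w\in\mathcal D .
\end{equation}
The operator $a^{-1}(\lambda-\cL):\mathcal D\to L^q$ is injective by \eqref{eq:green}. It differs from $1-\Delta$ by lower order terms with bounded coefficients, which form a compact operator. By the Fredholm alternative, there is $w\in\mathcal D$ with
\begin{equation}\label{eq:neumann}
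\lambda w-\cL w=\lambda f .
\end{equation}
Integrate \eqref{eq:neumann} against $d\pi$ and then against $w\,d\pi$. By \eqref{eq:green}, this gives $\pi(w)=0$ and $(\lambda+\kappa)\|w\|_\pi^2\leq\lambda\|f\|_\pi\|w\|_\pi$. It remains to show that $w=G_\lambda f$.

By \eqref{eq:neumann}, $\Delta w$ has a version that is continuous on $\cC$. For $0<\rho<1$, convexity shows that $x\mapsto w(z+\rho(x-z))$ is defined on an open neighborhood of $\cC$. Mollifying these functions and letting $\rho\uparrow1$, we obtain smooth $w_n$ such that $(w_n,\nabla w_n,\Delta w_n)\to(w,\nabla w,\Delta w)$ uniformly on $\cC$. The noise is isotropic, so no other derivatives occur in It\^o's formula, which therefore passes from $w_n$ to $w$. For $X_0=x$, it reads
\[
e^{-\lambda t}w(X_t)=w(x)-\int_0^t\lambda e^{-\lambda s}f(X_s)\,ds+\int_0^te^{-\lambda s}\left\langle\nabla w(X_s),\sqrt2\sigma(X_s)\,dW_s-dK_s\right\rangle .
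\]
The $dK$ integral vanishes, because $\partial_\nu w=0$ at every boundary point by continuity. Taking expectations and letting $t\to\infty$ gives $w(x)=G_\lambda f(x)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}
\begin{proof}
Let $f\in C(\cC)$ with $\pi(f)=0$. By the semigroup property, $G_{n/t}^nf(x)=\E[P_{T_n}f(x)]$, where $T_n$ is a sum of $n$ independent exponential variables of mean $t/n$. Now $T_n\to t$ in probability, and $s\mapsto P_sf(x)$ is bounded and continuous. Hence $G_{n/t}^nf\to P_tf$ pointwise and boundedly. Applying Lemma~\ref{lem:resolvent} $n$ times and letting $n\to\infty$ yields $\pi(P_tf)=0$ and $\|P_tf\|_\pi\leq e^{-\kappa t}\|f\|_\pi$. Therefore
\[
|\mu_t(f)|=\left|\int\left(\frac{d\mu_0}{d\pi}-1\right)P_tf\,d\pi\right|\leq\sqrt{\chi^2(\mu_0\Vert\pi)}\,e^{-\kappa t}\|f\|_\pi .
\]
Take $f=h-\pi(h)$ with $h$ continuous and $|h|\leq1$, so that $\|f\|_\pi\leq1$. The supremum over $h$ gives $2\,\mathrm{TV}(\mu_t,\pi)\leq\sqrt{\chi^2(\mu_0\Vert\pi)}\,e^{-\kappa t}$. Finally, a maximal coupling shows that $\cW_2^2(\mu_t,\pi)\leq4R^2\,\mathrm{TV}(\mu_t,\pi)$.
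\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
\begin{proof}
We have $\|X_t-c\|^2-\|X_0-c\|^2=\|X_t\|^2-\|X_0\|^2-2\langle c,X_t-X_0\rangle$. Apply It\^o's formula to $\|X_t\|^2$, and substitute \eqref{eq:RALD} for $X_t-X_0$. The right side becomes
\[
2\int_0^t\langle X_s-c,\,b(X_s)\,ds-dK_s\rangle+2\int_0^t\langle X_s,dN_s\rangle-2\langle c,N_t\rangle+2d\int_0^t\sigma(X_s)^2\,ds .
\]
The vector $c$ appears in no stochastic integrand, so it need not be adapted. The $dK$ term is nonpositive by \eqref{eq:sign}, and we drop it. The stochastic integral has mean zero, and the last term has mean $\E\|N_t\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
\begin{proof}
We may assume $p\neq0$. The point $w':=\PC(w)$ satisfies $\langle p,w'-c\rangle\geq0$ for all $c\in\cC$. The choices $c=y$ and $c=z+rp/\|p\|$ give $\langle p,w'-y\rangle\geq0$ and $\langle p,w'-z\rangle\geq r\|p\|$. Expanding $V(w'+p,y)$ and using $\theta r=\delta$, we get
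\[
V(w,y)\geq V(w',y)+\|p\|^2+2\delta\|p\| .
\]
The claim follows, since
\[
2\langle p,n\rangle-2\delta\|p\|-\|p\|^2\leq2\|p\|(\|n\|-\delta)_+-\|p\|^2\leq(\|n\|-\delta)_+^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
\begin{proof}
Let $\tau:=v^2\eta/d$. For $h\in\mathbb R^d$, the quadratic variation of $\langle h,N_t\rangle$ on $[0,\eta]$ is at most $\tau\|h\|^2$ by \eqref{eq:bounds}. The exponential supermartingale then gives $\E e^{\langle h,N_\eta\rangle}\leq e^{\tau\|h\|^2/2}$. Averaging over $h\sim\mathcal N(0,I_d/(2\tau))$ yields $\E e^{\|N_\eta\|^2/(4\tau)}\leq2^{d/2}$. For $s\geq0$,
\[
(s-\delta)_+^2\leq(s^2-\delta^2)_+\leq4\tau e^{(s^2-\delta^2)/(4\tau)} ,
\]
and $e^{-\delta^2/(4\tau)}=e^{-d/2}\sqrt\eta$ by \eqref{eq:parameters}. Thus $\E(\|N_\eta\|-\delta)_+^2\leq4\tau(2/e)^{d/2}\sqrt\eta\leq4v^2\eta^{3/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
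\begin{proof}
Since $M\geq m\geq1/2$, we have $r\leq R\leq2B_b\leq2v$. Write
\[
N:=N_\eta,\qquad g:=\sqrt2\sigma(x)W_\eta,\qquad u:=\eta b(x)+g,\qquad p:=x+u-x' .
\]
Both processes move little in one step:
\begin{equation}\label{eq:small}
\E\|x'-x\|^2\leq\E\|u\|^2\leq v^2\eta,\qquad\E\|X_t-y\|^2\leq v^2t .
\end{equation}
The first bound holds because $\PC$ is nonexpansive and $\E\|u\|^2\leq B_b^2\eta^2+2S_\sigma^2\eta$. The second is Lemma~\ref{lem:test} with $c=y$, since $\E\langle y,N_t\rangle=0$, $\E\|N_t\|^2\leq2S_\sigma^2t$, and dissipativity gives $2\langle X_s-y,b(X_s)\rangle\leq-\|X_s-y\|^2+2B_b\|X_s-y\|\leq B_b^2$.

\medskip
\emph{Removing the boundary.} Apply Lemma~\ref{lem:test} with $t=\eta$ and $c=x'$, and add $\theta\E\|x'-z\|^2$ to both sides. As $x+\eta b(x)$ is $\mathcal F_0$ measurable, $\E\langle x',N\rangle=\E\langle g-p,N\rangle$. Hence
\begin{equation}\label{eq:first}
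\E V(x',X_\eta)\leq\E\left[V(x',y)+2\langle p,N\rangle\right]+\E\left[\|N\|^2-2\langle g,N\rangle\right]+2\E\int_0^\eta\langle X_t-x',b(X_t)\rangle\,dt .
\end{equation}
By Lemmas~\ref{lem:proj} and~\ref{lem:tail}, the first term on the right is at most $\E V(x+u,y)+4v^2\eta^{3/2}$.

\medskip
\emph{The Euler estimate.} We expand the two squares in $V(x+u,y)$:
\begin{align*}
\E\|x+u-y\|^2&\leq\E\left[\|x-y\|^2+2\eta\langle x-y,b(x)\rangle+\|g\|^2\right]+v^2\eta^2,\\
\E\|x+u-z\|^2&\leq(1-\eta)\E\|x-z\|^2+9v^2\eta .
\end{align*}
The second line uses \eqref{eq:small}, the bound $2\langle x-z,b(x)\rangle\leq-\|x-z\|^2+4RB_b$, and $4RB_b\leq8v^2$. The term $\|g\|^2$ completes a square in \eqref{eq:first}, and It\^o's isometry gives
\[
\E\|N-g\|^2=2d\int_0^\eta\E|\sigma(X_t)-\sigma(x)|^2\,dt\leq2\alpha\int_0^\eta\E\|X_t-x\|^2\,dt .
\]
Collecting terms and using $\eta^2\leq\eta^{3/2}$, we obtain
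\begin{equation}\label{eq:second}
\E V(x',X_\eta)\leq\E\|x-y\|^2+(1-\eta)\theta\,\E\|x-z\|^2+9v^2\theta\eta+5v^2\eta^{3/2}+\int_0^\eta\E J_t\,dt,
\end{equation}
where
\begin{align*}
J_t&:=2\langle X_t-x',b(X_t)\rangle+2\langle x-y,b(x)\rangle+2\alpha\|X_t-x\|^2\\
&\phantom{:}=2\langle X_t-x,b(X_t)-b(x)\rangle+2\alpha\|X_t-x\|^2+2\langle x-x',b(X_t)\rangle+2\langle X_t-y,b(x)\rangle .
\end{align*}
By Assumption~\ref{as:diss}, the first two terms of the last line sum to at most
\[
-\|X_t-x\|^2\leq-\|x-y\|^2+4R\|X_t-y\| .
\]
Since $B_b\leq v$ and $R\leq2v$, it follows from \eqref{eq:small} that, for $t\leq\eta$,
\[
\E J_t\leq-\E\|x-y\|^2+2v\,\E\|x'-x\|+10v\,\E\|X_t-y\|\leq-\E\|x-y\|^2+12v^2\sqrt\eta .
\]
Substituting this into \eqref{eq:second} gives
\[
\E V(x',X_\eta)\leq(1-\eta)\,\E V(x,y)+9v^2\theta\eta+17v^2\eta^{3/2}.
\]
Finally, $r\leq2v$ and $\ell_\eta\geq1$ imply $\sqrt\eta\leq\sqrt2\,\theta$, and $9+17\sqrt2<34$.
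\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
\begin{proof}
Let $V_k:=\E V(x_k,X_{k\eta})$. Proposition~\ref{prop:step}, with the time origin moved to $k\eta$, gives
\[
V_{k+1}\leq(1-\eta)V_k+34v^2\theta\eta .
\]
Also $V_0=\theta\E\|x_0-z\|^2\leq4R^2\theta\leq16v^2\theta$. By induction, for all $k\geq0$,
\[
\E\|x_k-X_{k\eta}\|^2\leq V_k\leq34v^2\theta=\frac{34\sqrt2\,v^3}r\sqrt{\eta\ell_\eta}\leq\frac{49v^3}r\sqrt{\eta\ell_\eta}\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:final}}\label{app:final}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:mix}, Theorem~\ref{thm:disc} and the triangle inequality for $\cW_2$.

For part (ii), the support condition shows that $\cC$ contains a ball of radius $r_0$, so \eqref{eq:new} holds with $r=r_0$. Its first term is at most that of \eqref{eq:source}, since $\sqrt2\leq2^{3/4}$. We compare the second terms. From \eqref{eq:old}, $2B_b^4+8S_\sigma^4\geq v^4$ and $Cd\geq1$, we get
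\[
H_K\geq\sqrt{\bar A}\geq\frac{\sqrt3\,v^2}{r_0},\qquad C_0\geq4H_K\left(\sqrt2B_b+2S_\sigma\right)\geq\frac{4\sqrt6\,v^3}{r_0}.
\]
Next, $M^2\geq m^2\geq2m-1$ gives $\bar C_0^2\geq4C_0$, and $k\eta\geq e$ gives $\log k\geq1+\log(1/\eta)\geq\sqrt{\ell_\eta}$. Therefore
\[
\bar C_0^2\sqrt\eta\,(k\eta)\log k\geq\frac{16\sqrt6\,e\,v^3}{r_0}\sqrt{\eta\ell_\eta}\geq\frac{49v^3}{r_0}\sqrt{\eta\ell_\eta}\,,
\]
and taking square roots proves \eqref{eq:source}.

If $\sigma\equiv1$, then $U=U_0$ and $b=-\nabla U$, so \eqref{eq:RALMC} is PLMC. In this case $\alpha=0$ and $S_\sigma=\sqrt d$. When $B_b,M,m,R,r_0$ do not depend on $d$, \eqref{eq:old} gives $H_K=\mathcal O(d)$, $C_0=\mathcal O(d^2)$ and $\bar C_0=\mathcal O(d)$.
\end{proof}

\end{document}
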